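\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\CPLX}{\mathbb{C}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\bb}{{\bf b}}
\newcommand{\Ten}{\mathcal{T}}
\newcommand{\Btn}{\mathcal{B}}
\newcommand{\Adj}{\mathcal{A}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\sLp}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Computing Extreme Eigenvalues of Sparse Tensors Arising from a Hypergraph with an Explicit Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Chen, and Qi proved that their algorithm CEST, started from $N$ random points, finds an extreme H- or Z-eigenvalue of a hypergraph tensor with probability at least $1-(1-\varsigma)^N$. The constant $\varsigma$ and the convergence rate depend on the tensor in an unspecified way. We give a new method for sampling the initial points. For every symmetric tensor of even order $k\geq4$ and dimension $n$, a sample attains the extreme eigenvalue within $\eps$ with probability at least $\varsigma=1/(kn(k-1)^{n-1}+1)$, whatever $\eps$ is. Its expected bit cost is polynomial in the input size and $\log(1/\eps)$. No nondegeneracy is assumed. Hence extreme eigenvalues can be computed with polynomial memory in time $(k-1)^n$ times a polynomial, whereas the algebraic methods we know need about the square of this time. Under the randomized exponential time hypothesis, the order $n\log k$ of $\log(1/\varsigma)$ is optimal. For H-eigenvalues of hypergraphs with bounded binary corank, a second sampler has a success probability that depends on $\eps$ but not on $n$.
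\end{abstract}

\section{Introduction}

Hypergraphs describe relations among more than two objects, and their spectra are used in clustering, partitioning, and extremal combinatorics. A $k$-uniform hypergraph with $n$ vertices carries three symmetric tensors of order $k$: the adjacency tensor \cite{CoD}, the Laplacian tensor, and the signless Laplacian tensor \cite{Qi14}. We study the computation of their largest and smallest H- and Z-eigenvalues when $k$ is even.

The largest H-eigenvalue of a nonnegative tensor is the tractable case. It is the subject of the Ng-Qi-Zhou algorithm \cite{NQZ}, and Friedland and Gaubert \cite{FG} gave polynomial time bounds. General tensor eigenvalue problems are NP-hard \cite{HL}. Methods for them are either local or global.

Local methods include the shifted power method \cite{KM} and the algorithm CEST of Chang, Chen, and Qi \cite{CCQ}; see also \cite{CDQY}. The iterates of CEST converge to an eigenvector. The proved rate is sublinear when the Kurdyka-{\L}ojasiewicz (KL) exponent exceeds $\frac12$. From $N$ uniform initial points, CEST finds the extreme eigenvalue with probability at least $1-(1-\varsigma)^N$, where $\varsigma$ is the relative area of an unspecified neighborhood of an extreme eigenvector.

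Global methods include semidefinite relaxations \cite{CDN}, elimination, and homotopy continuation \cite{CHZ}. The natural yardstick for them is the number $n(k-1)^{n-1}$ of complex eigenvalues \cite{Qi05}. Real algebraic algorithms handle every input in time $k^{O(n)}$ \cite{BPR}. The sharpest elimination bounds that we know are about quadratic in the number of solutions, and these algorithms store a polynomial of exponential degree \cite{GLS,SS,HoL}. Homotopy methods follow one solution at a time. They take polynomial time on average for random polynomial systems \cite{BP,Lai} and random tensors \cite{Bre}, but hypergraph tensors are far from random and usually have singular eigenvectors. The smoothed bound of B\"urgisser and Cucker \cite{BC} applies near any input. It grows like the reciprocal of the perturbation, so accuracy $\eps$ costs a power of $1/\eps$.

Can one have, for every tensor, an explicit $\varsigma$ independent of the accuracy, at a cost per sample that is polynomial in the number of correct digits?

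In this paper we show that one can. We perturb the eigenvalue system slightly and follow one of
\begin{equation}\label{D}
 D=kn(k-1)^{n-1}
\end{equation}
homotopy paths, chosen at random. The main result, Theorem \ref{main}, gives $\varsigma=1/(D+1)$ at an expected cost polynomial in the input size and $\log(1/\eps)$. Following all paths costs $D$ times such a polynomial and needs polynomial memory. To our knowledge, this is the first bound for all inputs that is linear in the number of eigenvalues and polylogarithmic in $1/\eps$.

The paths may be exponentially ill-conditioned. With Taylor predictors of high order, however, only the logarithm of the condition number enters the cost. Short steps occur only near a small set of points on a Riemann surface, and each such point obstructs only the sheets that meet there. Series predictors are well established \cite{ChCh,vdH,TVV,GL}, as is the use of the nearest singularity to choose a step \cite{TVV}. For one polynomial in one variable, Kim, Martens, and Sutherland \cite{KMS} bounded the average cost of path lifting by charging steps to branch points. Our contribution is a count of this kind for the tensor eigenvalue system, and the resulting algorithm.

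We also show that uniform sampling admits no $\varsigma$ depending only on $n$ and $k$ for general symmetric tensors, and that an exponentially small $\varsigma$ is unavoidable under the exponential time hypothesis. For hypergraphs of small corank we remove the dependence on $n$. The results are theoretical, and we have not optimized the polynomial factors.

Section 2 collects definitions and tools. Section 3 constructs the homotopy and Section 4 presents the algorithm. The main theorem is proved in Section 5. Section 6 contains the lower bounds and Section 7 concludes.

\section{Preliminary on tensor eigenvalues and polynomial maps}

Let $k\geq4$ be even, let $n\geq2$, and let $\Ten$ be a real symmetric tensor of order $k$ and dimension $n$. Its form is $\Ten\x^k$, and $\Ten\x^{k-1}=\frac1k\nabla(\Ten\x^k)$. Define $\mathcal I$ and $\mathcal E$ by $\mathcal I\x^k=\sum_ix_i^k$ and $\mathcal E\x^k=(\x^\top\x)^{k/2}$. A real solution of
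\[
 \Ten\x^{k-1}=\lambda\Btn\x^{k-1},\qquad \x\neq0,
\]
is an H-eigenpair if $\Btn=\mathcal I$ and a Z-eigenpair if $\Btn=\mathcal E$. In both cases the eigenvalues are the critical values of
\[
 f(\x)=\frac{\Ten\x^k}{\Btn\x^k}.
\]
They are finite in number, since $f$ is semialgebraic. We seek the smallest one, $\lambda_*=\min f$. The largest is obtained from $-\Ten$.

For a $k$-graph $G=(V,E)$ with $m$ edges and maximum degree $\Delta$, write $\x^e=\prod_{i\in e}x_i$. The adjacency, Laplacian, and signless Laplacian tensors are given by
\[
 \Adj\x^k=k\sum_{e\in E}\x^e,\quad
 \Lap\x^k=\sum_i\deg(i)x_i^k-\Adj\x^k,\quad
 \sLp\x^k=\sum_i\deg(i)x_i^k+\Adj\x^k.
\]
The proof of the following theorem in \cite{CCQ} applies to every symmetric $\Ten$.

\begin{Theorem}[Theorems 5.8, 5.10, and 5.11 of \cite{CCQ}]\label{ccq}
From any unit vector, CEST generates iterates $\x_c$ such that $f(\x_c)$ is nonincreasing and $\x_c$ converges to an eigenvector. If $\theta$ is the KL exponent there, the convergence is linear for $\theta\leq\frac12$, and the error is $O(c^{-(1-\theta)/(2\theta-1)})$ for $\theta>\frac12$. There is a $\varsigma>0$, depending on the tensor, such that $N$ uniform initial points yield $\lambda_*$ with probability at least $1-(1-\varsigma)^N$.
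\end{Theorem}

We use two classical results.

\begin{Theorem}[Multihomogeneous B\'ezout theorem \cite{MS}]\label{bezout}
Split the unknowns of a square polynomial system into groups of sizes $n_1,\ldots,n_g$. Suppose that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex zeros is at most the coefficient of $\prod_jY_j^{n_j}$ in $\prod_i\sum_jd_{ij}Y_j$.
\end{Theorem}

\begin{Theorem}[Schottky's theorem, in the form of \cite{Ahl}]\label{schottky}
If $\varphi$ is holomorphic in the unit disc and omits $0$ and $1$, then
\[
 \log|\varphi(\tau)|\leq\frac{1+|\tau|}{1-|\tau|}\bigl(7+\max\{0,\log|\varphi(0)|\}\bigr).
\]
In particular, $|\varphi(\tau)|\leq2^{31}\max\{1,|\varphi(0)|\}^3$ for $|\tau|\leq\frac12$.
\end{Theorem}

The input is the list of nonzero terms of $\Ten\x^k$, with rational coefficients, and an accuracy $\eps\in(0,\frac12)$. A hypergraph tensor has at most $n+m$ terms. Put
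\[
 L=n+k+(\text{bit length of the list})+\lceil\log_2(1/\eps)\rceil .
\]
A quantity is \emph{moderate} if it is at most $2^{L^a}$ for an absolute constant $a$. For example, $D$ is moderate. The maps in Section 3 have degree at most $k+1$, and the absolute values of their coefficients have a moderate sum. On a ball of moderate radius, these maps, their Jacobians, and their Jacobian determinants therefore have moderate bounds and Lipschitz constants. Unless indicated otherwise, $\|\cdot\|$ is the maximum norm or its induced matrix norm.

The next lemma is a quantitative implicit function theorem.

\begin{Lemma}\label{local}
Let $M\geq2$, $r_1=1/(2M^2)$, and $r_0=1/(8M^4)$. Let $(t_0,\z_0)$ be a zero of a polynomial map $\Phi(t,\z)$ at which $\|(\partial_\z\Phi)^{-1}\|\leq M$. Suppose that $\Phi$ and $\partial_\z\Phi$ are $M$-Lipschitz on the complex unit ball about this zero.

(i) For $|\tau|,\|\w\|\leq r_0$, the equation $\Phi(t_0+\tau,\z)=\w$ has a unique solution $Z(\tau,\w)$ within $r_1$ of $\z_0$. It is holomorphic, $\|Z-\z_0\|\leq2M(M|\tau|+\|\w\|)$, and $\|(\partial_\z\Phi)^{-1}\|\leq2M$ there.

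(ii) If $\|\uu-\z_0\|\leq r_1$, then $\|\uu-\z_0\|\leq2M\|\Phi(t_0,\uu)\|$, and a Newton step for $\Phi(t_0,\cdot)$ from $\uu$ at least halves the distance to $\z_0$.
\end{Lemma}
\begin{proof}
Let $A=\partial_\z\Phi(t_0,\z_0)$. For $|\tau|\leq r_0$ and $\|\z-\z_0\|\leq r_1$, we have $\|I-A^{-1}\partial_\z\Phi(t_0+\tau,\z)\|\leq M^2r_1=\frac12$. This bounds the inverse Jacobian and gives the first claim of (ii). It also shows that $\z\mapsto\z-A^{-1}(\Phi(t_0+\tau,\z)-\w)$ is a $\frac12$-contraction on this ball. The center moves by at most $M(M|\tau|+\|\w\|)\leq r_1/2$. So the iterates converge uniformly, which proves (i). Finally, the error after a Newton step is at most $2M\cdot\frac M2\|\uu-\z_0\|^2\leq\frac12\|\uu-\z_0\|$.
\end{proof}

\section{Computational methods on the eigenvalue system}

Let $d=n+1$ and $\z=(\x,\lambda)\in\CPLX^d$. The target system is
\[
 F_1(\z)=\bigl(\Ten\x^{k-1}-\lambda\Btn\x^{k-1},\ \Btn\x^k-1\bigr).
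\]
We evaluate $\mathcal E$ from its formula, without expanding it.

\smallskip\textbf{Where do the paths start?}
With $x_{n+1}=x_1$, define
\[
 F_0(\z)=\bigl((x_{i+1}^{k-1}-\lambda x_i^{k-1})_{i=1}^n,\ x_n^k-1\bigr).
\]
Its zeros are described by
\begin{equation}\label{start}
 x_n^k=1,\qquad\lambda^n=1,\qquad x_i^{k-1}=\lambda^ix_n^{k-1}\quad(i<n).
\end{equation}
There are exactly $D$ of them, and all their coordinates are roots of unity.

At each zero, $\|(F_0')^{-1}\|\leq2n$. Indeed, suppose that $F_0'$ maps $(a_1x_1,\ldots,a_nx_n,a_0\lambda)$ into the unit ball. Then $|ka_n|\leq1$ and $|(k-1)(a_{i+1}-a_i)-a_0|\leq1$ for all $i$. Summing over the cycle gives $|a_0|\leq1$, and then $|a_i|\leq2n$.

\smallskip\textbf{How are singular solutions avoided?}
We use two independent perturbations. The vector $\bb$ is uniform in $[-\sigma_1,\sigma_1]^d\subset\REAL^d$. The polynomial map $P=(P_1,\ldots,P_d)$ uses the monomials
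\begin{equation}\label{monomials}
 1,\ \lambda,\ x_l,\ x_l^{k-1},\ \lambda x_l^{k-1}\ \text{ in }P_1,\ldots,P_n,
 \qquad 1,\ x_l,\ x_l^k\ \text{ in }P_d,
\end{equation}
where $l=1,\ldots,n$. The real and imaginary parts of its coefficients are independent and uniform in $[-\sigma_2,\sigma_2]$. Rounding all these real numbers down to multiples of $\delta$ gives $\tilde\bb$ and $\tilde P$. The homotopy is
\begin{equation}\label{homotopy}
 \Phi(t,\z)=(1-t)F_0(\z)+t\bigl(F_1(\z)-\tilde\bb\bigr)+\tilde P(\z).
\end{equation}
The parameters $\sigma_1\geq\sigma_2\geq\delta$ are chosen in this order. They are powers of two that depend only on $L$ and have moderate reciprocals. Thus $\Phi$ is sampled with $L^{O(1)}$ random bits. Put $\eta=\eps/(3D)$.

\begin{Lemma}\label{ends}
The parameters $\sigma_1,\sigma_2$ can be chosen so that the following hold for every $\delta\leq\sigma_2$ and every $P$.

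(i) The points \eqref{start} correspond to $D$ distinct zeros of $\Phi(0,\cdot)$. Each of these zeros is the center of a ball of radius at most $\frac12$ on which Newton's method at least halves the error. This ball contains the ball of radius $\sigma_2$ about the corresponding point \eqref{start}.

(ii) For $\bb$ outside a set of probability at most $\eta$, independent of $P$, the map $\Phi(1,\cdot)$ has a zero such that every $(\x,\lambda)$ within $\sigma_2$ of it satisfies $\mathrm{Re}\,\x\neq0$ and $f(\mathrm{Re}\,\x)\leq\lambda_*+\eps$.
\end{Lemma}
\begin{proof}
Take $\sigma_1\leq\eps/(16kn)$ and write $\bb=(\bb',b_d)$. Let $\hat\x$ minimize $\Ten\x^k-k\,\x^\top\bb'$ on the compact real hypersurface $\Btn\x^k=1+b_d$. The Lagrange condition gives a real $\hat\z=(\hat\x,\hat\lambda)$ with $F_1(\hat\z)=\bb$. Since $\|\x\|^k\leq\Btn\x^k\leq\|\x\|_2^k$, every point of the hypersurface has $\|\x\|\leq2$ and $\|\x\|_2\geq\frac12$. Comparison with a minimizer of $f$ on it yields
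\[
 f(\hat\x)\leq\lambda_*+\frac{4kn\sigma_1}{1+b_d}\leq\lambda_*+\frac\eps2 .
\]
Also $\hat\lambda=(\Ten\hat\x^k-\hat\x^\top\bb')/(1+b_d)$, so $\|\hat\z\|\leq R_1$ for a moderate $R_1$.

Let $\delta_1=\eta(\sigma_1/R_1)^d$. By the area formula, the image under $F_1$ of
\[
 \{\z\in\REAL^d:\|\z\|\leq R_1,\ |\det F_1'(\z)|\leq\delta_1\}
\]
has volume at most $\delta_1(2R_1)^d$. So it contains $\bb$ with probability at most $\eta$. For all other $\bb$, Cramer's rule gives a moderate bound on $F_1'(\hat\z)^{-1}$.

Apply Lemma \ref{local}(i) at $\tau=0$ to the families
\[
 F_0+\tau\tilde P/\sigma_2\qquad\text{and}\qquad F_1-\bb+\tau(\tilde P+\bb-\tilde\bb)/\sigma_2,
\]
at the points \eqref{start} and at $\hat\z$ respectively. The constant in that lemma is moderate and independent of $\sigma_2$. For small $\sigma_2$ we may set $\tau=\sigma_2$. The zeros then move by at most a moderate multiple of $\sigma_2$, and the bound on the inverse Jacobians at most doubles. The points \eqref{start} are at least $1/(nk^2)$ apart, and $f$ has a moderate Lipschitz constant on the Euclidean ball of radius $\frac14$ about $\hat\x$. Together with Lemma \ref{local}(ii), this gives both claims for a sufficiently small $\sigma_2$ with moderate reciprocal.
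\end{proof}

\begin{Lemma}\label{condition}
There are moderate $R$ and $1/\delta$ such that, with probability at least $1-2\eta$, every zero of $\Phi$ with $t\in[0,1]$ satisfies $\|\z\|\leq R$ and $|\det\partial_\z\Phi(t,\z)|\geq\delta$.
\end{Lemma}
\begin{proof}
See the Appendix.
\end{proof}

We call $\Phi$ \emph{good} if the conclusions of both lemmas hold. This has probability at least $1-\eps/D$.

For good $\Phi$, the zero set over $[0,1]$ is compact and its projection to $[0,1]$ is a local homeomorphism. So it is a finite union of disjoint analytic paths. By Theorem \ref{bezout}, their number is at most the coefficient of $Y_1^nY_2$ in $((k-1)Y_1+Y_2)^nkY_1$, which is $D$. By Lemma \ref{ends}(i) there are exactly $D$ paths $\z_1(t),\ldots,\z_D(t)$, one for each point \eqref{start}. In particular, \emph{one of them ends at the zero in Lemma \ref{ends}(ii)}.

Fix a moderate power of two $M\geq\max\{R+1,1/\sigma_2\}$ such that Lemma \ref{local} applies at every point of every path of every good $\Phi$. From now on, $r_0$ and $r_1$ refer to this $M$.

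\section{The TAC algorithm}

The algorithm follows a path by Taylor continuation (TAC). Let $C=2^{31}M^3$, and let $M_1\geq1$ be a moderate bound for $\|\Phi\|$ on $|t|\leq2$, $\|\z\|\leq4C$. The order and the working accuracy are
\begin{equation}\label{params}
 K=\lceil\log_2(2M_1/r_0)\rceil,\qquad\xi=r_0^{K+2}.
\end{equation}
Both $K$ and $\log(1/\xi)$ are $L^{O(1)}$. Moreover, $\xi\leq\sigma_2$ and $M\xi\leq r_0/2$.

\subsection{A Taylor polynomial produces a step}

Suppose that $\Phi$ is good and $\|\uu-\z_\nu(t)\|\leq\xi$. We compute the polynomial $U(\tau)=\sum_{j=0}^K\uu_j\tau^j$ determined by
\begin{equation}\label{taylor}
 \uu_0=\uu,\qquad\Phi(t+\tau,U(\tau))-\Phi(t,\uu)=O(\tau^{K+1}).
\end{equation}
We take the largest $h\in\{1,\frac12,\frac14,\ldots,r_0\}$ such that
\begin{equation}\label{test}
 \|\uu_j\|h^j\leq2C\qquad(1\leq j\leq K),
\end{equation}
and put $t_+=\min\{1,t+h/4\}$.

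\begin{Lemma}\label{coeff}
The test \eqref{test} holds for $h=r_0$. Furthermore, $\|\uu_j-\z_\nu^{(j)}(t)/j!\|\leq1$ for $1\leq j\leq K$.
\end{Lemma}
\begin{proof}
Apply Lemma \ref{local}(i) at $(t,\z_\nu(t))$ and write $Z(\tau,\w)=\sum_jZ_j(\w)\tau^j$. Cauchy's estimate gives $\|Z_j(\w)\|\leq r_0^{-j}$ for $j\geq1$ and $\|\w\|\leq r_0$. For $\w=\Phi(t,\uu)$ we have $\|\w\|\leq M\xi$ and $\uu_j=Z_j(\w)$. This proves the first claim. The Schwarz lemma on the complex line through $\w$ gives
\[
 \|Z_j(\w)-Z_j(0)\|\leq2r_0^{-j-1}M\xi\leq2Mr_0\leq1,
\]
which is the second.
\end{proof}

\subsection{Newton's method keeps the iterates on the path}

The test involves only $K$ coefficients. It nevertheless prevents a jump to another path.

\begin{Lemma}\label{stay}
We have $\|U(t_+-t)-\z_\nu(t_+)\|\leq2Mr_0<r_1$.
\end{Lemma}
\begin{proof}
By \eqref{test}, $\|U(\tau)\|\leq4C$ for complex $|\tau|\leq h/2$. On this disc, the difference in \eqref{taylor} is bounded by $2M_1$ and vanishes to order $K+1$ at the center. Hence, for $|\tau|\leq h/4$,
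\[
 \|\Phi(t+\tau,U(\tau))\|\leq2^{-K}M_1+M\xi\leq r_0 .
\]
On the real interval $[0,t_+-t]$, the error $\|U(\tau)-\z_\nu(t+\tau)\|$ is continuous and is initially at most $\xi$. Whenever it is at most $r_1$, Lemma \ref{local}(ii) shows that it is at most $2Mr_0<r_1$. So it never reaches $r_1$, and the bound follows.
\end{proof}

To \emph{correct} a point, we apply $\log_2(1/\xi)$ Newton steps, rounding after each to a dyadic grid with error at most $\xi/4$. Each step halves the error and then adds at most $\xi/4$. Thus correcting $U(t_+-t)$ gives a point within $\xi$ of $\z_\nu(t_+)$. By Lemma \ref{ends}(i), the same procedure gives accuracy $\xi$ at $t=0$.

\renewcommand{\thealgorithm}{TAC}
\begin{algorithm}[tbh]
\caption{Sampling an initial point by Taylor continuation.}
\begin{algorithmic}[1]
\STATE Sample the homotopy \eqref{homotopy}.
\STATE Choose one of the $D$ points \eqref{start} uniformly and approximate it within $\xi$. Correct it for $\Phi(0,\cdot)$ to obtain $\uu$. Set $t\gets0$.
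\WHILE{$t<1$}
\STATE Compute $U$ by \eqref{taylor} and $h$ by \eqref{test}. Set $t_+\gets\min\{1,t+h/4\}$.
\STATE Correct $U(t_+-t)$ for $\Phi(t_+,\cdot)$ to obtain the new $\uu$. Set $t\gets t_+$.
\ENDWHILE
\STATE Return the real part of the first $n$ coordinates of $\uu$, or $(1,0,\ldots,0)$ if that is zero.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{stepcost}
For good $\Phi$, the initial correction and each pass through the loop take $L^{O(1)}$ bit operations.
\end{Lemma}
\begin{proof}
The time $t$ is a multiple of $r_0/4$, and $\uu$ has $L^{O(1)}$ bits. Newton steps are rational linear algebra of polynomial size. With $A=\partial_\z\Phi(t,\uu)$, the vector $A\uu_j$ is minus the coefficient of $\tau^j$ in $\Phi(t+\tau,\sum_{i<j}\uu_i\tau^i)$. So arithmetic with truncated series gives $U$ in $L^{O(1)}$ rational operations.

It remains to bound the lengths of the $\uu_j$. Let the integer $q$, of length $L^{O(1)}$, clear the denominators of the polynomial $A^{-1}(\Phi(t+\tau,\uu+\vv)-\Phi(t,\uu))$ in $(\tau,\vv)$. This polynomial is $\vv$ plus terms that contain $\tau$ or are at least quadratic in $\vv$. By induction, $q^{2j-1}\uu_j$ has Gaussian integer entries. Since $\|\uu_j\|\leq r_0^{-j}$, all lengths are $L^{O(1)}$.
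\end{proof}

\section{Convergence analysis}

First we count the points that can obstruct a Taylor series. Second we bound the total number of steps on all paths. Then we turn to the extreme eigenvalue.

\subsection{Exceptional points of the solution curve}

In this subsection, assume that $0$ is a regular value of $\Phi:\CPLX^{d+1}\to\CPLX^d$. Then $\Gamma=\Phi^{-1}(0)$ is a smooth affine curve. Let $X$ be the smooth compactification of the components on which $t$ is nonconstant. It is a compact Riemann surface, possibly disconnected, and the coordinates $t,z_1,\ldots,z_d$ are meromorphic on it.

Write $e_p$ for the ramification index of $t$ at $p\in X$. A point $p$ with $t(p)\neq\infty$ is \emph{exceptional} if $e_p\geq2$, or if some $z_i$ that is nonconstant near $p$ takes the value $0$, $1$, or $\infty$ at $p$. Let $\mathscr P$ be the set of exceptional points.

\begin{Lemma}\label{count}
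We have $\sum_{p\in\mathscr P}e_p\leq W$, where $W=10kd^5D$.
\end{Lemma}
\begin{proof}
We count poles and zeros with multiplicity. The number of poles of $z_i$ equals the number of preimages of a generic value $a$. These are isolated zeros of the system $\Phi=0$, $z_i=a$. Apply Theorem \ref{bezout} with the groups $\x$, $\lambda$, and $t$. The bound is at most the coefficient of $Y_1^nY_2Y_3$ in
\[
 ((k-1)Y_1+Y_2+Y_3)^n(kY_1+Y_3)(Y_1+Y_2).
\]
Each of $Y_2,Y_3$ can come from $d$ factors, and the remaining factors contribute at most $k(k-1)^{n-1}$. So $z_i$ has at most $d^2D$ poles. Likewise $t$ has at most $D$ poles. The total number of poles of all coordinates is thus some $N_0\leq2d^3D$.

A polynomial of degree $q$ in the coordinates has at most $qN_0$ poles. If it vanishes identically on no component, it has equally many zeros. Cramer's rule gives $\mathrm dz_i/\mathrm dt=J_i/J$, where $J=\det\partial_\z\Phi$ and $J_i$ are polynomials of degree at most $kd$. At a point of $\Gamma$ with $J=0$, the tangent line satisfies $\mathrm dt=0$. So $J$ vanishes identically on no component of $X$, and $\mathrm dz_i/\mathrm dt$ has at most $2kdN_0$ poles.

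Let $p\in\mathscr P$ have $e_p\geq2$. If $p\in\Gamma$, then some $z_i$ is a local coordinate, and $\mathrm dz_i/\mathrm dt$ has a pole of order $e_p-1$. Otherwise some $z_i$ has a pole at $p$, and $\mathrm dz_i/\mathrm dt$ has a pole of order greater than $e_p$. Hence $\sum_{p\in\mathscr P}(e_p-1)\leq2kd^2N_0$. At most $3N_0$ exceptional points are unramified. Therefore
\[
 \sum_{p\in\mathscr P}e_p\leq(4kd^2+3)N_0\leq W .
\]
\end{proof}

\subsection{The total number of steps}

Let $\Phi$ be good and $0<h\leq1$. A pair $(\nu,t)$ is \emph{$h$-rough} if $\|\z_\nu^{(j)}(t)\|h^j/j!>C$ for some $j\geq1$. The next lemma is the key estimate. Charging every exceptional point to every path would give a bound of order $DW$, and the lemma saves the factor $D$.

\begin{Lemma}\label{rough}
Let $\mathscr R$ be a set of $h$-rough pairs in which the times belonging to the same path are at least $h/8$ apart. Then $|\mathscr R|\leq96W$.
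\end{Lemma}
\begin{proof}
The set $\mathscr R$ is finite. By Sard's theorem, $\Phi$ has arbitrarily small regular values $\w$. By Lemma \ref{local}(i), the paths and their Taylor coefficients vary continuously when $\Phi$ is replaced by $\Phi-\w$. For small $\w$ they remain disjoint and bounded by $M$, and the pairs of $\mathscr R$ remain rough. The degrees do not change. So we may assume that Lemma \ref{count} applies, and regard the paths as curves in $X$.

Let $\rho_\nu(t)$ be the supremum of the radii of discs about $t$ over which $X$ has a holomorphic section that passes through $(t,\z_\nu(t))$ and avoids $\mathscr P$. Put $\rho_\nu(t)=0$ if this point is in $\mathscr P$. Over $[0,1]$ such a section agrees with path $\nu$. Restricting it to a smaller disc gives
\begin{equation}\label{lip}
 \rho_\nu(t')\leq\rho_\nu(t)+|t-t'|\qquad(t,t'\in[0,1]).
\end{equation}

If $\rho_\nu(t)\geq2h$, then each coordinate of the section is constant or omits $0$, $1$, and $\infty$ on the disc of radius $2h$. By Theorem \ref{schottky} it is bounded by $C$ on the disc of radius $h$. Cauchy's estimate shows that $(\nu,t)$ is not $h$-rough. Thus $\rho_\nu(t)<2h$ on $\mathscr R$.

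We claim that, for every $s\in[0,1]$,
\begin{equation}\label{charge}
 \#\{\nu:\rho_\nu(s)<3h\}\leq\sum_{p\in\mathscr P,\ |t(p)-s|<3h}e_p .
\end{equation}
Suppose that $0<\rho_\nu(s)<3h$, and consider the section on its maximal disc. Over a small disc about a boundary point $t^*$, the surface is a disjoint union of charts in which $t=t^*+\zeta^{e_p}$. The intersection of the two discs is connected, so over it the section lies in one chart. If the center $p$ of that chart is not exceptional, the section extends across $t^*$ and still avoids $\mathscr P$. By maximality this fails at some $t^*$. So there is a $p\in\mathscr P$ with $|t(p)-s|=\rho_\nu(s)$ such that the segment from $t(p)$ to $s$ lifts to an arc from $p$ to $(s,\z_\nu(s))$ that meets $\mathscr P$ only at $p$. Charge $\nu$ to $p$.

For given $p$ and $s$, such an arc can leave $p$ in at most $e_p$ ways. It then continues uniquely, because it meets no other ramification point. Hence at most $e_p$ indices are charged to $p$. If $\rho_\nu(s)=0$, charge $\nu$ to $(s,\z_\nu(s))$ itself, which receives no other charge. This proves \eqref{charge}.

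Integrating \eqref{charge} over $s$ gives
\[
 \sum_\nu\mathrm{meas}\{s\in[0,1]:\rho_\nu(s)<3h\}\leq6hW .
\]
By \eqref{lip}, each $(\nu,t)\in\mathscr R$ contributes the interval $(t-\frac h{16},t+\frac h{16})\cap[0,1]$, whose length is at least $h/16$. For fixed $\nu$ these intervals are disjoint. So $|\mathscr R|h/16\leq6hW$.
\end{proof}

\begin{Theorem}\label{total}
For good $\Phi$, TAC takes at most $4D+96W\log_2(1/r_0)$ steps on all $D$ paths together. Following them one after another costs $DL^{O(1)}$ bit operations and $L^{O(1)}$ bits of memory.
\end{Theorem}
\begin{proof}
Each path has at most four steps with $h=1$. Fix one of the $\log_2(1/r_0)$ smaller values of $h$. If it is selected at $(\nu,t)$, then \eqref{test} fails for $2h$. By Lemma \ref{coeff}, for some $j$,
\[
 \|\z_\nu^{(j)}(t)\|(2h)^j/j!>2C-1\geq C .
\]
So the pair is $2h$-rough. On one path, such times are at least $h/4=(2h)/8$ apart. Lemma \ref{rough} allows at most $96W$ such steps in total. Lemma \ref{stepcost} gives the cost. Only the current point and the best output so far need to be stored.
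\end{proof}

To control the cost when $\Phi$ is not good, we abandon a computation if an instruction is undefined or if it exceeds the total time or the memory bound of Theorem \ref{total}. It then returns $(1,0,\ldots,0)$.

\subsection{On the extreme eigenvalue}

\begin{Theorem}\label{main}
Let $k\geq4$ be even, let $\Ten$ be any rational symmetric tensor of order $k$ and dimension $n\geq2$, let $\Btn\in\{\mathcal I,\mathcal E\}$, and let $0<\eps<\frac12$. Put
\[
 \varsigma=\frac1{kn(k-1)^{n-1}+1}.
\]

(i) TAC uses $L^{O(1)}$ bits of memory and an expected number $L^{O(1)}$ of bit operations. Its output satisfies $f(\x)\leq\lambda_*+\eps$ with probability at least $\varsigma$.

(ii) Start CEST from $N$ independent normalized outputs of TAC. Every run converges to an eigenvector. With probability at least
\[
 1-(1-\varsigma)^N,
\]
one run has all its merit values in $[\lambda_*,\lambda_*+\eps]$. If $\eps$ is less than the gap between $\lambda_*$ and the next larger eigenvalue, that run converges to an eigenvector of $\lambda_*$.

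(iii) Following all $D$ paths of one homotopy costs at most $(k-1)^nL^{O(1)}$ bit operations and $L^{O(1)}$ bits of memory. The best output satisfies $f(\x)\leq\lambda_*+\eps$ with probability at least $1-\eps/D$.

All implied constants are absolute. The same statements hold for the largest eigenvalue.
\end{Theorem}
\begin{proof}
Suppose that $\Phi$ is good. By Lemma \ref{stay} and the correction, TAC on path $\nu$ ends within $\xi\leq\sigma_2$ of $\z_\nu(1)$. For one $\nu$ this is the zero of Lemma \ref{ends}(ii). With Theorem \ref{total}, this proves (iii).

The index $\nu$ is uniform and independent of $\Phi$. So one run succeeds with probability at least $(1-\eps/D)/D\geq1/(D+1)$. For each good $\Phi$, the mean cost over $\nu$ is $L^{O(1)}$ by Theorem \ref{total}. The other homotopies contribute at most $(\eps/D)\cdot DL^{O(1)}$ to the expectation. This proves (i).

Part (ii) follows from (i), independence, and the monotonicity and convergence in Theorem \ref{ccq}.
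\end{proof}

The expectation in (i) is over the random choices of the algorithm, for a fixed tensor. We do not claim that the successful path is one of the cheap ones. Part (iii) bounds the whole effort.

The KL exponent plays no role in these bounds. Eigenvectors are approximated quickly as well. By the {\L}ojasiewicz inequality on the sphere, there are $\gamma,\alpha>0$, depending on the tensor, such that the distance from a unit vector $\x$ to the set of extreme eigenvectors is at most $\gamma(f(\x)-\lambda_*)^\alpha$. For a fixed tensor, distance $\zeta$ therefore costs a polynomial in $\log(1/\zeta)$. For $\theta>\frac12$, Theorem \ref{ccq} gives a power of $1/\zeta$.

\subsection{Hypergraphs of small corank}

Let $\beta$ be $m$ minus the rank of the incidence matrix of $G$ over $\mathbb F_2$. For example, sunflowers and hypertrees have $\beta=0$, and minimal non-odd-bipartite hypergraphs have $\beta=1$ \cite{FWW}. If $\beta=0$, a change of signs reduces the extreme H-eigenvalues to the known nonnegative case. For $\beta\geq1$, a different sampler gives a probability independent of $n$.

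\begin{Theorem}\label{corank}
Let $\Btn=\mathcal I$, $\Ten\in\{\pm\Adj,\pm\Lap,\pm\sLp\}$, and $\beta\geq1$. In expected time $L^{O(1)}$ one can sample a vector that satisfies $f(\x)\leq\lambda_*+\eps\Delta$ with probability at least
\[
 \Bigl(\frac\eps{5\beta}\Bigr)^\beta\Bigl(\frac\eps{5k^2}\Bigr)^{k\beta}.
\]
\end{Theorem}
\begin{proof}
Write $\Ten\x^k=\sum_ia_ix_i^k-k\sum_ew_e\x^e$ with $w_e=\pm1$. A sign vector ${\bf s}$ \emph{satisfies} $e$ if $w_e{\bf s}^e=1$. Given a set of edges, Gaussian elimination over $\mathbb F_2$ finds either a sign vector satisfying all of them or an \emph{obstruction}. This is a subset that covers every vertex an even number of times and has $\prod w_e=-1$. Every sign vector fails on some edge of an obstruction.

Start with $S=\emptyset$. While $E\setminus S$ has an obstruction, move a uniformly random edge of it to $S$. Each move lowers the corank by one, so $|S|\leq\beta$. Let ${\bf s}$ satisfy $E\setminus S$. Put $Q=\lceil4k^2/\eps\rceil$. For $i\in e\in S$, draw $j_{e,i}$ independently and uniformly from $\{1,\ldots,Q\}$, and set $c_{e,i}=j_{e,i}^{-k}\prod_{l\in e}j_{e,l}$. The function
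\[
 \Psi(\y)=\sum_ia_iy_i-k\sum_{e\notin S}\prod_{i\in e}y_i^{1/k}+\sum_{e\in S}\sum_{i\in e}c_{e,i}y_i
\]
is convex on the unit simplex. Since $\prod_{i\in e}c_{e,i}=1$, the AM--GM inequality gives $f(\x)\leq\Psi(\y)$ for $x_i=s_iy_i^{1/k}$. The ellipsoid method \cite{GLSc} therefore yields, in polynomial time, a rational $\x$ with $f(\x)\leq\min\Psi+\eps\Delta/4$.

Fix a minimizer $\vv$ of $f$ with $\sum v_i^k=1$, and fix a sign vector of $\vv$. Let $\omega_e=k|\vv^e|$ and $\mu_e=\max_{i\in e}|v_i|$. Both $\sum_e\omega_e$ and $\sum_e\mu_e^k$ are at most $\Delta$. Call $e$ \emph{harmless} if that sign vector fails on $e$ or if $\omega_e\leq\eps\Delta/(4\beta)$. Each obstruction has a harmless edge and fewer than $4\beta/\eps$ edges that are not harmless. So all edges of $S$ are harmless with probability at least $(\eps/(5\beta))^\beta$.

Given $S$, with probability at least $Q^{-k\beta}$ we have $j_{e,i}=\max\{1,\lceil Q|v_i|/\mu_e\rceil\}$ for all $i\in e\in S$ with $\mu_e>0$. The numbers $\bar v_i=\mu_ej_{e,i}/Q$ then satisfy $|v_i|\leq\bar v_i\leq\min\{\mu_e,|v_i|+\mu_e/Q\}$. Hence
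\[
 \sum_{i\in e}c_{e,i}v_i^k\leq\sum_{i\in e}c_{e,i}\bar v_i^k=k\prod_{i\in e}\bar v_i\leq\omega_e+k^2\mu_e^k/Q .
\]
A harmless edge has $\omega_e\leq-kw_e\vv^e+\eps\Delta/(2\beta)$, and every edge has $-\omega_e\leq-kw_e\vv^e$. Summing gives $\Psi(v_1^k,\ldots,v_n^k)\leq\lambda_*+\eps\Delta/2+\eps\Delta/4$. Since $Q\leq5k^2/\eps$, the theorem follows.
\end{proof}

\section{Examples and lower bounds}

\subsection{Uniform initial points}

For general symmetric tensors, the change of sampler is necessary. Take $n=2$, $k=6$, $0<a<\frac12$, and
\[
 \Ten\x^6=\kappa\,x_1^2\bigl((x_1^2-a^2x_2^2)^2+a^4x_2^4/100\bigr),\qquad\kappa>0 .
\]
The minimizers of $f$ are the points with $x_1=0$. The value of $f$ at $|x_1/x_2|=a/2$ exceeds its values at $|x_1/x_2|=0$ and $a$. So each minimizer has a critical point on either side within $|x_1/x_2|<a$.

CEST skips its quasi-Newton update and uses the scaling $1$ whenever the inner product of the step and the gradient difference is below a fixed threshold \cite[Section 4.1]{CCQ}. For small $\kappa$ this always happens. With initial scaling $1$, every search direction is then the negative gradient. Regard $f$ as a function of the polar angle. A step turns the iterate by at most $2\arctan|f'|\leq2|f'|$. For small $\kappa$ we also have $|f''|<\frac12$, so no step crosses a critical point.

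Hence a uniform initial point leads to $\lambda_*$ with probability less than $a$, which is arbitrarily small. Theorem \ref{main} gives $\varsigma=1/61$ for all rational $a$ and $\kappa$.

\subsection{Arbitrary samplers}

The randomized exponential time hypothesis states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{sv})$. It implies a bound of the same form for the clique number of graphs with $v$ vertices \cite{IPZ}. The reductions below are adaptations of standard ones.

\begin{Theorem}\label{lower}
Under this hypothesis there is an absolute $\alpha>0$ with the following property. No sampler with expected time polynomial in $L$ attains $f(\x)\leq\lambda_*+\eps$ with probability at least $k^{-\alpha n}$ for all $\eps$ and all inputs of either class below.

(i) $\Btn=\mathcal E$ and $\Ten=-\Adj$ for a $4$-graph.

(ii) $\Btn=\mathcal I$ and $\Ten$ is symmetric of order $k=6\cdot2^b$, for any fixed integer $b\geq1$.
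\end{Theorem}
\begin{proof}
Repeating such a sampler approximates $\lambda_*$ with bounded error in time $k^{\alpha n}$ times a polynomial. For small $\alpha$, each reduction below then contradicts the hypothesis.

(i) Take a graph with $v$ vertices and clique number $\omega$. Replace each vertex $i$ by a pair $\{i,i'\}$ and each edge by the union of its two pairs. Then $n=2v$. With $y_i=x_i^2+x_{i'}^2$, we have $\Adj\x^4\leq\sum_{ij}y_iy_j$, where the sum runs over the edges of the graph. Equality holds when all $x_i=x_{i'}$. By the Motzkin-Straus theorem \cite{MoS}, $\lambda_*=-\frac12(1-1/\omega)$. So accuracy $1/(5v^2)$ determines $\omega$.

(ii) Let $q=2^b$. Divide the $v$ variables of a 3-SAT formula into blocks of size $b$, padding the last one. Encode the assignments of block $i$ by $x_i\in\{1,\ldots,q\}$. For each literal, interpolate the indicator that it is false by a polynomial of degree less than $q$. For each clause $c$, multiply these polynomials and homogenize with $x_0$ to a form $V_c$ of degree $3q$. Put
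\[
 \Ten\x^k=\sum_i\prod_{a=1}^q(x_i-ax_0)^6+\sum_cV_c(\x)^2 .
\]
If the formula is satisfiable, then $\lambda_*=0$.

Otherwise, let $\|\x\|=1$, and let $\zeta\in(0,\frac12)$ be small in terms of $q$. If some $x_i$ is at distance at least $\zeta$ from every $ax_0$, then $\Ten\x^k\geq\zeta^k$. If not, then $|x_0|\geq1/(2q)$, and the ratios $x_i/x_0$ are within $2q\zeta$ of an assignment. A clause violated by that assignment has $|V_c(\x)|\geq\frac12(2q)^{-3q}$. Hence $\lambda_*\geq\gamma_k/n$ with $\gamma_k>0$, and accuracy $\gamma_k/(3n)$ decides the formula. Here $n=\lceil v/b\rceil+1$, so $k^{\alpha n}\leq k^{2\alpha}2^{4\alpha v}$.
\end{proof}

\section{Conclusion}

When its initial points are sampled by Taylor continuation, CEST reaches an extreme H- or Z-eigenvalue with a probability bounded below explicitly in terms of the order and the dimension. The expected cost of a sample is polynomial in the input size and the number of digits, however degenerate the tensor is. Under the randomized exponential time hypothesis, $\log(1/\varsigma)$ has the optimal order for symmetric tensors, and for $4$-graphs in particular. We do not know whether the base $k-1$ can be lowered, or whether the same $\varsigma$ is possible when every single run must take polynomial time.

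\appendix
\section*{Appendix}

We prove Lemma \ref{condition} by two union bounds. Fix $\bb$, and let $\Phi^\circ$ be \eqref{homotopy} with the unrounded $\bb$ and $P$. A coefficient $a$ of $P$ has density at most $1/(4\sigma_2^2)$ in $\CPLX$. So, for all $w\in\CPLX$ and $s>0$,
\begin{equation}\label{small}\tag{A.1}
 \Pr(|a+w|\leq s)\leq(s/\sigma_2)^2,\qquad
 \mathbb E|a+w|^{-3/2}\leq(1+\pi)\sigma_2^{-3/2}\leq5\sigma_2^{-3/2}.
\end{equation}
The second bound follows by splitting the integral at $|a+w|=\sigma_2$.

First, we bound the zeros. Homogenize $\x$ with $x_0$ and $\lambda$ with $\lambda_0$, so that the first $n$ equations have bidegree $(k-1,1)$ and the last has bidegree $(k,0)$. Call a point \emph{normalized} if each of the groups $(x_0,\x)$ and $(\lambda_0,\lambda)$ has norm one and has an entry equal to $1$. At a normalized point, each list in \eqref{monomials} contains a monomial whose homogenization equals $1$. By \eqref{small} and independence, at a fixed time and a fixed normalized point, the homogenized $\Phi^\circ$ has norm at most $s$ with probability at most $(s/\sigma_2)^{2d}$.

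Let $Y$ be the set of normalized points with $x_0\lambda_0=0$. It is a union of at most $3d$ polydiscs of complex dimension $d-1$. So $[0,1]\times Y$ has a $1/R$-net with at most $K_1R^{2d-1}$ points. Here $K_1$ is a sufficiently large moderate number, independent of $R$ and $\delta$.

A zero of $\Phi$ with $t\in[0,1]$ and $\|\z\|>R$ lies, after normalization, within $1/R$ of $[0,1]\times Y$. If $\delta\leq1/R$, the homogenized $\Phi^\circ$ then has norm at most $K_1/R$ at some point of the net. The probability of this event is at most
\[
 K_1R^{2d-1}\Bigl(\frac{K_1}{R\sigma_2}\Bigr)^{2d}=\frac{K_1^{2d+1}}{\sigma_2^{2d}R}.
\]
We fix a moderate $R$ for which this is at most $\eta$.

Second, we bound $J^\circ=\det\partial_\z\Phi^\circ$ at a fixed $(t,\z)$. Consider the coefficient of $x_i$ in $P_i$ for each $i<n$, that of $\lambda$ in $P_n$, and that of $x_n$ in $P_d$. Each is added to a single entry of the Jacobian, and these entries lie in distinct rows and columns. Given the other coefficients, $J^\circ$ is affine in each of these $d$ variables, and their product has coefficient $\pm1$. Integrating one variable at a time with \eqref{small} gives
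\[
 \mathbb E|J^\circ|^{-3/2}\leq(5\sigma_2^{-3/2})^d .
\]
The constant terms of $P$ do not enter $J^\circ$. By \eqref{small} and Markov's inequality,
\begin{equation}\label{joint}\tag{A.2}
 \Pr\bigl(\|\Phi^\circ(t,\z)\|\leq s,\ |J^\circ(t,\z)|\leq s\bigr)\leq(s/\sigma_2)^{2d}\,s^{3/2}\,(5\sigma_2^{-3/2})^d .
\end{equation}

Finally, let $K_2$ be a sufficiently large moderate number, independent of $\delta$. The set $[0,1]\times\{\|\z\|\leq R\}$ has a $\delta$-net with at most $K_2\delta^{-2d-1}$ points. If it contains a zero of $\Phi$ with $|\det\partial_\z\Phi|<\delta$, then the event in \eqref{joint} holds with $s=K_2\delta$ at some point of the net. The probability of this is at most
\[
 K_2^{2d+5/2}\,5^d\,\sigma_2^{-7d/2}\,\delta^{1/2}.
\]
This is at most $\eta$ for a suitable $\delta\leq\min\{\sigma_2,1/R\}$ with moderate reciprocal, and Lemma \ref{condition} follows.

\end{document}
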